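# Global Convergence and Robustness of the Regula Falsi Map with a Distant Pivot

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Regula Falsi map is the secant map in which one point, the pivot, is kept fixed. We study it for complex polynomials of degree $d\ge3$ with zeros in the unit disc, and we place the pivot far from the zeros. For every such polynomial, and for all pivots on the circle of radius $r$ except a proportion at most $10^8d^2r^{-1+1/d}$, the iteration converges to a zero from an open set of starting points of full measure. Moreover, $2d-2$ sufficiently distant pivots with generic arguments serve all these polynomials at once. For pivots of this kind the number $2d-2$ is optimal, if convergence is required to persist under small perturbations of polynomials with simple zeros. The convergence is slow, and the results do not extend to systems.

*Key Words:* Regula Falsi; secant map; general convergence; robustness; polynomial vector field; universal set of pivots.

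## 1. INTRODUCTION

Let $d\ge3$, and let $\mathcal P_d$ be the set of monic complex polynomials of degree $d$ whose zeros lie in the closed unit disc. Multiple zeros are allowed. Given $f\in\mathcal P_d$ and a point $x$ with $f(x)\ne0$, called the *pivot*, put

$$[z,x]f=\frac{f(z)-f(x)}{z-x},\qquad R_{f,x}(z)=z-\frac{f(z)}{[z,x]f}=x-\frac{f(x)}{[z,x]f}.$$

This is the Regula Falsi map. It is a rational map of degree $d-1$, and its fixed points are the zeros of $f$. Yakoubsohn described its behaviour, more generally in Banach spaces, when Smale's invariant $\alpha(f,x)$ is small.

RF-CONTRACTION THEOREM [20, Theorem 1.1]. *If $0<u<1/3$, $(1-u)\alpha(f,x)\le u(1-2u)$ and $(1-u)\alpha(f,x)<(1-2u)^2(1-3u)$, then $R_{f,x}$ is a contraction of the ball $B(x,u/\gamma(f,x))$ into itself.*

Here both the pivot and the starting point are already close to a zero. We ask whether the pivot can be chosen, with no knowledge of the zeros, so that almost every starting point succeeds.

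Call the pivot $x$ *convergent for $f$* if the sequence $R_{f,x}^k(z)$ tends to a zero of $f$ for all $z$ in an open set of full Lebesgue measure. Call it *robust for $f$* if it is convergent for all monic polynomials of degree $d$ close enough to $f$. The basic obstruction to properties of this type is the following.

MCMULLEN'S THEOREM [9]. *For $d\ge4$ there is no rational iteration in one complex variable, depending rationally on the coefficients of $f$, which converges to a zero for an open dense set of pairs $(f,z)$.*

We show that distant pivots come close to removing this obstruction. Put

$$h=\frac{x}{f(x)},\qquad \theta(r)=10^8\,r^{-1+1/d}.$$

When $x$ is large, $R_{f,x}(z)$ is close to the Euler step $z-hf(z)$. A *loop of period* $p\in\mathbb C\setminus\{0\}$ is a solution $y:(0,1)\to\mathbb C$ of $y'=pf(y)$ which tends to $\infty$ at both ends. The real line $\mathbb Rp$ is then called an *exceptional line* of $f$.

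THEOREM 1.1 (RF-Global Convergence). *A polynomial $f\in\mathcal P_d$ has at most $d(d-1)/2$ exceptional lines. Suppose that $\theta(|x|)\le1/d$, and that $\mathbb Rh$ makes an angle at least $\theta(|x|)$ with each of them. Then:*

(1) *Every critical point of $R_{f,x}$ lies in an attracting or parabolic basin of a zero of $f$.*

(2) *The pivot $x$ is convergent for $f$.*

(3) *If the zeros of $f$ are simple, then $x$ is robust for $f$.*

No condition number and no separation of the zeros appear in this statement. It therefore gives bounds which depend on the degree alone.

THEOREM 1.2 (RF-Random Pivot). *Let $f\in\mathcal P_d$. The assumptions of Theorem 1.1 hold:*

(1) *with probability at least $1-10^8d^2r^{-1+1/d}$, if $x$ is uniformly distributed on the circle $|x|=r>1$;*

(2) *for at least one of the $N=1+d(d-1)/2$ pivots $r\exp\bigl(i\pi k/((d-1)N)\bigr)$, $1\le k\le N$, if $r\ge10^{12}d^3$.*

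In (1) the pivot is drawn only once, and a single rational map is then iterated. The quadratic number of pivots in (2) can be replaced by a linear one, which we determine exactly for distant pivots in general position.

THEOREM 1.3 (RF-Universal Pivots). *Let $\varphi_1,\dots,\varphi_N$ be real numbers such that the numbers $\tan((d-1)\varphi_k)$ are finite and algebraically independent over $\mathbb Q$. There is an $r_0$, depending only on $d$ and the $\varphi_k$, such that the pivots $x_k=r_ke^{i\varphi_k}$ have the following properties whenever all $r_k\ge r_0$.*

(1) *If $N\ge2d-2$, then for every $f\in\mathcal P_d$ one of the $x_k$ is convergent. If the zeros of $f$ are simple, one of the $x_k$ is robust.*

(2) *If $N\le2d-3$, then there is an $f\in\mathcal P_d$ with simple zeros for which none of the $x_k$ is robust.*

The assumption holds for almost all arguments. By the Lindemann–Weierstrass theorem, it holds when the $\varphi_k$ are the square roots of distinct primes.

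The closest earlier results concern the relaxed Newton map $z-\varepsilon f(z)/f'(z)$. It converges almost everywhere if $f$ is nondegenerate and $\varepsilon$ is small enough in terms of $f$; see Saupe [16] and Flexor and Sentenac [4]. Every fixed admissible $\varepsilon$ fails for some cubic polynomial [6, 13]. In contrast, the pivots above are chosen before $f$, and every $f\in\mathcal P_d$ is covered.

Other positive results leave the setting of McMullen's theorem. Shub and Smale [17] use complex conjugation, and Sumi [18] draws a new random parameter at each step. Hubbard, Schleicher and Sutherland [7] construct universal sets of starting points for Newton's map, whose other orbits may still fail on open sets. The Weierstrass and Ehrlich–Aberth methods also fail on open sets [15, 5]. We know of no earlier finite list of one-variable rational algorithms which contains, for every $f\in\mathcal P_d$, one that converges almost everywhere.

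After rescaling by $x$, the map $R_{f,x}$ is a perturbation of a map with a degenerate parabolic point. The idea of controlling such perturbations by polynomial vector fields is due to Douady, Estrada and Sentenac [3] and to Buff and Tan Lei [1]. We also use the polygon of periods of Chéritat, Klimeš and Rousseau [2, 8]. The special feature of Regula Falsi is that *all* its critical orbits approach separatrices of the vector field. We prove this with estimates that are uniform on $\mathcal P_d$ and explicit in $d$. The constants have not been optimized.

## 2. POINT ESTIMATES FOR ONE STEP

We begin with three known results.

COINCIDENCE LEMMA (Laguerre, Walsh; see [14, Chap. 3]). *Let $g$ be a polynomial of degree $n$ with zeros in the closed unit disc, and let $|z|>1$ and $z'\in\mathbb C$. There are $\xi,\eta$ in that disc such that*

$$\frac{g'(z)}{g(z)}=\frac n{z-\xi},\qquad \frac{g(z')}{g(z)}=\Bigl(\frac{z'-\eta}{z-\eta}\Bigr)^n.$$

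CRITICAL ORBIT LEMMA. *If every critical point of a rational map of degree at least 2 lies in a basin of an attracting or parabolic fixed point, then the union of these basins is an open set of full measure.*

Indeed, this union is the Fatou set, by the classification of Fatou components [11]. By [10, Theorem 3.9], almost every orbit in the Julia set approaches the postcritical set. Such an orbit tends to a parabolic fixed point, and so it lands on that point [11, §10]. Only countably many orbits do this.

STABILITY LEMMA (Mañé–Sad–Sullivan, Lyubich; see [10, Theorem 4.2]). *Let $R_g$ be a holomorphic family of rational maps of degree at least 2 over a connected manifold, whose critical points $c(g)$ are holomorphic in $g$. If the periods of the attracting cycles are bounded, then the number of these cycles is constant, and each sequence of maps $g\mapsto R_g^k(c(g))$ is normal.*

In Sections 2–4 we fix $f=\prod_j(z-\zeta_j)\in\mathcal P_d$ and write

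$$R=R_{f,x},\qquad r=|x|,\qquad \theta=\theta(r),\qquad\lambda=1-1/d.$$

We assume $\theta\le1/d$. The angle condition of Theorem 1.1 is assumed only where stated. We have

$$r\ge10^8d,\qquad 0.999\,r^d\le|f(x)|\le1.001\,r^d,\qquad|\arg(hx^{d-1})|\le2d/r.\tag{2.1}$$

Put

$$q(z)=[z,x]f,\qquad\sigma(z)=\frac{q(z)}{f'(z)},\qquad F(z)=\frac{f(z)}{f(x)},\qquad b(z)=\frac{|z|+1}r.$$

Since $\lambda^d<1/e$,

$$|F(z)|\le0.37\qquad\text{for }|z|\le\lambda r+2.\tag{2.2}$$

Let $\mathcal C$ be the list of the $d-1$ zeros of $(z-x)q'(z)$, counted with multiplicity. The critical points of $R=x-f(x)/q$ are $\infty$ and the zeros of $q'$, and $R(\infty)=x$. It is therefore enough to follow the orbits of the points of $\mathcal C$.

LEMMA 2.1. *If $c\in\mathcal C$, then $r/4\le|c|\le r+2$ and $\sigma(c)=1$.*

*Proof.* A zero $z$ of $q$ satisfies $f(z)=f(x)$, so $|z|-1\le r+1$. The Gauss–Lucas theorem gives $|c|\le r+2$.

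From $f'-q=(z-x)q'$ we get $q(c)=f'(c)$, and hence $f(x)=f(c)+f'(c)(x-c)$. If $|c|<r/4$, this gives

$$(r-1)^d\le\Bigl(\frac r4+1\Bigr)^d+d\Bigl(\frac r4+1\Bigr)^{d-1}\frac{5r}4\le\frac{4d+1}{3^d}(r-1)^d,$$

which is false for $d\ge3$. Thus $|c|\ge r/4$. In particular $f'(c)\ne0$, and $\sigma(c)=1$. ∎

The next lemma describes how $\sigma$ changes along an orbit. Put

$$A(s)=\int_0^1(1-sv/d)^{-d}\,dv.$$

LEMMA 2.2. *Suppose $|z|\ge1000$ and $\operatorname{Re}\sigma(z)\ge1$. Put $s=1/\sigma(z)$ and $z'=R(z)$.*

(1) *We have $z'=z-s(z-\xi)/d$ with $|\xi|\le1$. All points of the segment $[z,z']$ have modulus at least $2|z|/3-1>600$.*

(2) *If $|z'|<r$, then $\sigma(z')-\sigma(z)=\lambda(A(s)+E)$, where*

$$|E|\le0.007+\frac{|z'|+1}{(d-1)(r-|z'|)}.$$

(3) *We have $\operatorname{Re}A(s)\ge1$, $|A(s)|\le15/8$ and $A(1)\ge3/2$.*

*Proof.* Note that $|s|^2\le\operatorname{Re}s\le1$.

(1) Apply the Coincidence Lemma to $z'=z-sf(z)/f'(z)$.

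(2) Since $f(x)/(x-z')=q(z)$, we have the identity

$$\sigma(z')=\sigma(z)\frac{f'(z)}{f'(z')}-\frac{f(z')}{(x-z')f'(z')}.$$

By the Coincidence Lemma, the last term has modulus at most $(|z'|+1)/(d(r-|z'|))$. The same lemma, applied to $f'$, gives

$$\frac{f'(z')}{f'(z)}=\Bigl(1-\frac{s\kappa}d\Bigr)^{d-1},\qquad\kappa=\frac{z-\xi}{z-\eta},\qquad|\kappa-1|\le\frac2{999}.$$

Hence

$$\sigma(z)\Bigl(\frac{f'(z)}{f'(z')}-1\Bigr)=\lambda\int_0^\kappa(1-sv/d)^{-d}\,dv.$$

On the segment $[1,\kappa]$ the integrand has modulus at most $(1-1.003/3)^{-3}<3.4$. So the integral differs from $A(s)$ by less than $0.007$.

(3) We have

$$A(s)=1+\frac s2+\sum_{k\ge2}a_ks^k,\qquad a_k=\frac{d(d+1)\cdots(d+k-1)}{d^k(k+1)!}.$$

The $a_k$ are positive and decrease with $d$, and $A(1)=15/8$ for $d=3$. Thus $\sum_{k\ge2}a_k\le3/8$. The three bounds follow, the first because $\operatorname{Re}s\ge|s|^2$. ∎

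We now measure one step in the complex time of the vector field $-hf$. For $f(z)\ne0$ and $0\le v\le1$, put

$$w(v)=z+v(R(z)-z),\qquad\Delta_z(v)=-\int_z^{w(v)}\frac{dw}{hf(w)},$$

where the integral is taken along the segment.

LEMMA 2.3. *In both cases below, $\Delta_z$ is well defined on $[0,1]$.*

(1) *If $f(z)\ne0$ and $b(z)\le1/10$, then $|\Delta_z'-1|\le2b(z)$.*

(2) *If $1000\le|z|\le\lambda r+2$ and $\operatorname{Re}\sigma(z)\ge1$, then $|\Delta_z'|\le11$ and $|\Delta_z'-1|\le120\,b(z)$.*

*Proof.* With $\varepsilon_j=(R(z)-z)/(z-\zeta_j)$ we have

$$R(z)-z=-hf(z)\frac{1-z/x}{1-F(z)},\qquad\Delta_z'(v)=\frac{1-z/x}{1-F(z)}\prod_{j=1}^d\frac1{1+v\varepsilon_j}.\tag{2.3}$$

The bounds below give $|\varepsilon_j|<1$, so the segment contains no zero of $f$. Write $b=b(z)$.

(1) Here $|z/x|\le b$, $|F(z)|\le0.011b$ and $\sum_j|\varepsilon_j|\le1.11\,d\,b^{d-1}\le0.333b$. Therefore

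$$|\Delta_z'-1|\le\frac{1+b}{1-0.35b}-1\le2b.$$

(2) Lemma 2.2(1) gives $|\varepsilon_j|\le1.003/d$. By (2.2), $|\Delta_z'|\le(2/0.63)\cdot3.4<11$. The second bound follows from this if $b>1/10$, and from (1) otherwise. ∎

## 3. THE VECTOR FIELD AND ITS EXCEPTIONAL LINES

For $|z|>1$ put

$$T(z)=\int_z^\infty\frac{dw}{hf(w)}.$$

This function is single valued and has a zero of order $d-1$ at $\infty$. Its local inverses solve the equation

$$\phi'=-hf(\phi).\tag{3.1}$$

LEMMA 3.1. (1) *For $|z|>1$ we have $|T(z)|\le\bigl(r/(|z|-1)\bigr)^{d-1}$.*

(2) *If $|z|>3$, then $T(z)\ne0$, and $T$ has an inverse branch $\phi$ along the segment $(0,T(z)]$ with $\phi(T(z))=z$. As $t$ runs from $T(z)$ to $0$, the modulus $|\phi(t)|$ increases strictly to $\infty$.*

*Proof.* Part (1) follows from (2.1) by integrating along the ray through $z$.

For (2), put $\kappa_j=z/(z-\zeta_j)$, so that $|\kappa_j-1|\le\varepsilon:=1/(|z|-1)$. Then

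$$\frac{hf(z)T(z)}z=\int_0^\infty\prod_j(1+v\kappa_j)^{-1}\,dv.$$

The integrand differs from $(1+v)^{-d}$ by at most $(1+(1-\varepsilon)v)^{-d}-(1+v)^{-d}$. Hence

$$\Bigl|(d-1)\frac{hf(z)T(z)}z-1\Bigr|\le\frac1{|z|-2}<1.$$

Consider the solution of $y'=hf(y)T(y)$ with $y(0)=z$. By this inequality, the derivative of $\log|y(v)|$ stays between two positive constants for $v\ge0$. So $y$ exists for all $v\ge0$ and tends to $\infty$. Finally $T(y(v))=e^{-v}T(z)$. ∎

The following lemma is a form of the description of loops by the polygon of periods [8, Proposition 3.15]. We give a direct proof, which includes multiple zeros.

LEMMA 3.2. *There are points $P_1,\dots,P_d\in\mathbb C$, not necessarily distinct, such that every exceptional line of $f$ is spanned by a nonzero difference $P_i-P_j$. The polynomial $z^d$ has no exceptional line.*

*Proof.* It suffices to find such points for each finite set of exceptional lines, because this bounds the number of all exceptional lines by $d(d-1)/2$. Take one loop for each line of such a set.

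A loop is not periodic, so it is injective, and together with $\infty$ it forms a Jordan curve. Where two of our loops meet, the ratio of their velocities is the ratio of their periods, which is a fixed nonreal number. All crossings of one loop by another therefore go from the same side to the other side. Hence two loops meet at most once in $\mathbb C$.

Let $U$ be a bounded component of the complement of the loops. It is simply connected and lies on one side of each loop. Its boundary is thus a simple curvilinear polygon with positive exterior angles. Along each edge, the argument of the tangent differs from $\arg f$ by a constant. If $U$ contains $n$ zeros of $f$, the theorem of turning tangents gives

$$2\pi=2\pi n+(\text{sum of the exterior angles}).$$

So $n=0$, and every zero of $f$ lies in an unbounded component.

Near each of its ends, a loop follows one of the curves of Lemma 3.1(2). A sufficiently large circle centred at $0$ is therefore crossed exactly twice by each loop. For each distinct zero, choose a point of this circle in the same component, with different points for different zeros. Number the distinct zeros $\zeta_1,\dots,\zeta_m$ in the cyclic order of these points. The zeros to the left of any one loop then form a cyclic interval.

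The period of a loop is the integral of $dz/f$ along it. This form is holomorphic at $\infty$, so the period is $2\pi i$ times the sum of the residues to the left of the loop. The sum of all residues is zero. Hence each period is a difference of two of the numbers

$$P_j=2\pi i\sum_{l\le j}\operatorname{Res}_{\zeta_l}\frac1f,\qquad1\le j\le m.$$

If $m<d$, repeat one of these points. For $f=z^d$ the only residue is zero, so there is no loop. ∎

## 4. CONVERGENCE THEOREMS FOR THE MAP $R_{f,x}$

We first follow a critical orbit until it reaches a disc of fixed radius.

LEMMA 4.1. *Let $c\in\mathcal C$ and $z_k=R^k(c)$. There is a first index $K$ with $|z_K|<1000$. We have $|z_0|>|z_1|>\dots>|z_K|$, and*

$$K\ge(r/5000)^{d-1},\qquad|T(z_K)-K|\le\theta K/10.$$

*Moreover, the segment $[z_{K-1},z_K]$ lies in $W=\{z:|z|>3,\ \operatorname{Re}T(z)>0\}$.*

*Proof.* Write $\sigma_k=\sigma(z_k)$, so that $\sigma_0=1$. We prove by induction that, as long as $|z_0|,\dots,|z_k|\ge1000$,

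$$\operatorname{Re}(\sigma_{k+1}-\sigma_k)\ge\lambda/8,\qquad|\sigma_{k+1}-\sigma_k|\le3\lambda.\tag{4.1}$$

If (4.1) holds for the indices below $k$, then

$$\operatorname{Re}\sigma_k\ge1+k/12,\qquad|\sigma_k|\le1+3k,\qquad|\sigma_k|\le24\operatorname{Re}\sigma_k.\tag{4.2}$$

Put $s=1/\sigma_k$. Lemma 2.2(1) gives $z_{k+1}/z_k=1-w/d$ with $w=s(1-\xi/z_k)$. By (4.2), $\operatorname{Re}w\ge0.97\operatorname{Re}s$ and $|w|^2\le1.01\operatorname{Re}s$. Thus $|z_{k+1}|<|z_k|$.

For $k=0$ we have $s=1$, so $|z_1|\le\lambda r+2$ by Lemma 2.1. Lemma 2.2 gives

$$\sigma_1=1+\lambda(A(1)+E),\qquad 3/2\le A(1)\le15/8,\qquad|E|\le1.01.$$

This proves (4.1) for $k=0$. It also places $\sigma_1$ in the disc with diameter $[1,4]$, and hence $1/\sigma_1$ in the disc with diameter $[1/4,1]$. Consequently

$$|z_2|\le r_*:=\lambda\Bigl(1-\frac1{4d}\Bigr)r+3,\qquad r-r_*\ge\frac{7r}{6d}-3.$$

For $k\ge1$ we have $|z_{k+1}|\le r_*$, so the error term in Lemma 2.2(2) satisfies

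$$|E|\le0.007+\frac{\lambda r+4}{\lambda(7r/6-3d)}<\frac78.$$

Together with Lemma 2.2(3), this completes the induction.

Now use the identity

$$\sigma_k=\frac{f(x)(1-F(z_k))}{(x-z_k)f'(z_k)}.\tag{4.3}$$

For $k\ge1$, up to and including the first index with $|z_k|<1000$, it gives

$$\frac k{12}\le|\sigma_k|\le1.4\Bigl(\frac r{|z_k|-1}\Bigr)^{d-1}.$$

Here we used (2.2), $|x-z_k|\ge r/d-2$ and $|f'(z_k)|\ge d(|z_k|-1)^{d-1}$. Since $|z_k|>600$, we obtain

$$b(z_k)\le5k^{-1/(d-1)}.\tag{4.4}$$

Thus $K$ is finite. At $k=K$, (4.2) and (4.3) give

$$4K\ge|\sigma_K|\ge\frac{0.6}d\Bigl(\frac r{1001}\Bigr)^{d-1}.$$

The lower bound for $K$ follows, because $(7d)^{1/(d-1)}\le\sqrt{21}$.

Next, $T(z_{k+1})-T(z_k)=\Delta_{z_k}(1)$. Also $|z_1|-1\ge r/7$ by Lemmas 2.1 and 2.2(1), so $|T(z_1)|\le7^{d-1}$. Lemma 2.3(2) and (4.4) give

$$\begin{aligned}|T(z_K)-K|&\le7^{d-1}+1+600\sum_{k=1}^{K-1}k^{-1/(d-1)}\\&\le8^{d-1}+1200K^{1-1/(d-1)}\\&\le(4\cdot10^4+6\cdot10^6)K/r\le\theta K/10.\end{aligned}$$

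Finally, Lemma 2.3(2) gives $\operatorname{Re}T\ge K/2-11>0$ on $[z_{K-1},z_K]$. This segment lies in $|z|>600$ by Lemma 2.2(1). ∎

On a small half-disc $\{|t|<\varepsilon,\ \operatorname{Re}t>0\}$, the function $T$ has $d-1$ inverse branches which tend to $\infty$ at $0$. We index them by the roots of $\omega^{d-1}=1$:

$$\phi_\omega(t)\sim\omega x\bigl((d-1)hx^{d-1}t\bigr)^{-1/(d-1)}\qquad(t\to0),$$

with the principal value of the power. For $z\in W$, the branch in Lemma 3.1(2) continues exactly one $\phi_\omega$. We call $\omega$ the *label* of $z$. By continuous dependence of solutions of differential equations, it is locally constant in $(f,z)$. The label of $c\in\mathcal C$ is, by definition, that of its iterate $z_K$.

LEMMA 4.2. *Assume the angle condition of Theorem 1.1. Put*

$$\Sigma=\{t\ne0:|\arg t|<\theta\},\qquad\Sigma'=\{t\ne0:|\arg t|\le\theta/2\}.$$

(1) *Each $\phi_\omega$ extends to a solution of (3.1) on $\Sigma$ which omits the zeros of $f$. It tends to a zero $\zeta_\omega$ as $t\to\infty$ in $\Sigma'$.*

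(2) *If $\zeta_\omega$ is simple, it is an attracting fixed point of $R$. Otherwise $R'(\zeta_\omega)=1$.*

(3) *If $c\in\mathcal C$ has label $\omega$, then $z_k\in\phi_\omega(\Sigma')$ for all $k\ge K$, and $z_k\to\zeta_\omega$.*

*Proof.* Write $\phi=\phi_\omega$.

(1) Continue $\phi$ along a ray of $\Sigma$. If it escaped to $\infty$ at a finite point $t^*$, then $v\mapsto\phi(vt^*)$ would be a loop of period $-ht^*$. The angle condition excludes this. So $\phi$ continues along every ray and is holomorphic on $\Sigma$. It omits the zeros of $f$ by uniqueness of solutions of (3.1).

Suppose $|\phi(t)|>3$. By Lemma 3.1(2), the solution escapes to $\infty$ along the segment from $t$ to $t-T(\phi(t))$. This segment must leave $\Sigma$, so

$$\operatorname{dist}(t,\partial\Sigma)\le\Bigl(\frac r{|\phi(t)|-1}\Bigr)^{d-1}.\tag{4.5}$$

As $t\to\infty$ in $\Sigma'$, it follows that $|\phi|\le3$ on discs centred at $t$ whose radii tend to $\infty$. Cauchy's inequality gives $\phi'(t)\to0$, that is, $f(\phi(t))\to0$. By connectedness, $\phi(t)$ tends to a single zero $\zeta=\zeta_\omega$.

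(2) By (2.3), $R'(\zeta)=1-\mu(1-\zeta/x)$, where $\mu=hf'(\zeta)$. This equals $1$ at a multiple zero. At a simple zero we have $\phi'/(\phi-\zeta)\to-\mu$, so on each ray of $\Sigma'$

$$\log|\phi(t)-\zeta|=-\operatorname{Re}(\mu t)+o(|t|).$$

Thus $\operatorname{Re}(\mu t)\ge0$ on $\Sigma'$, which means $|\arg\mu|\le\pi/2-\theta/2$. The number $\tilde\mu=\mu(1-\zeta/x)$ then satisfies

$$|\arg\tilde\mu|\le\pi/2-\theta/4,\qquad0<|\tilde\mu|\le2d(2/r)^{d-1}<2\sin(\theta/4).$$

Hence $|1-\tilde\mu|<1$.

(3) Let $\Omega=\{t\in\Sigma':\operatorname{Re}t\ge K/2\}$. By Lemma 4.1, the point $t_K=T(z_K)$ lies in $\Omega$, and $z_K=\phi(t_K)$. For $t\in\Omega$ we have $\operatorname{dist}(t,\partial\Sigma)\ge K\theta/5$. Since $\theta^{-1/(d-1)}\le r^{1/d}$, inequality (4.5) and the lower bound for $K$ give

$$|\phi(t)|+1\le12000\,r^{1/d},\qquad\text{hence}\qquad b(\phi(t))\le\theta/1000.$$

So Lemma 2.3(1) applies at $z=\phi(t)$, and $|\Delta_z'-1|\le\theta/500$. In particular the path $t+\Delta_z(v)$ stays in $\Omega$.

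The functions $\phi(t+\Delta_z(v))$ and $w(v)$ both solve $y'=-h\Delta_z'(v)f(y)$ with $y(0)=z$. Therefore

$$R(\phi(t))=\phi(t+\Delta_z(1)).$$

By induction, $z_k=\phi(t_k)$ for all $k\ge K$, with $t_k\in\Omega$ and $\operatorname{Re}t_{k+1}\ge\operatorname{Re}t_k+1/2$. Now apply (1). ∎

*Proof of Theorem 1.1.* Lemma 3.2 bounds the number of exceptional lines. By Lemma 4.2, each critical orbit tends to an attracting or parabolic zero without landing on it. It therefore lies in a basin of that zero [11, §§8, 10], which proves (1). The Critical Orbit Lemma gives (2).

If the zeros are simple, all critical points lie in attracting basins. This property persists under small perturbations of $f$, and the Critical Orbit Lemma gives (3). ∎

*Proof of Theorem 1.2.* (1) We may assume $d^2\theta<1$. For $x=re^{i\varphi}$,

$$\frac{d}{d\varphi}\arg\frac1h=\operatorname{Re}\frac{xf'(x)}{f(x)}-1\ge\frac{dr}{r+1}-1\ge\frac{d-1}2.$$

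Thus $\arg(1/h)$ runs monotonically $d-1$ times around the circle. Its excluded values have measure at most $2\theta d(d-1)$ modulo $2\pi$. The excluded values of $\varphi$ therefore have measure at most $4\theta d(d-1)\le2\pi d^2\theta$.

(2) Here $\theta\le d^{-2}$. By (2.1), the line $\mathbb Rh$ of the $k$th pivot is within angle $d^{-2}$ of $\mathbb Re^{-i\pi k/N}$. Since $\pi/N\ge2\pi d^{-2}>4d^{-2}$, each exceptional line excludes at most one pivot. There are at most $N-1$ such lines. ∎

For the lower bound in Theorem 1.3 we also need to know how the critical orbits are distributed among the zeros.

LEMMA 4.3. *For every $f\in\mathcal P_d$, each label is carried by exactly one member of the list $\mathcal C$. In particular, the members of $\mathcal C$ are distinct.*

*Under the angle condition, the number of points of $\mathcal C$ attracted to a zero $\zeta$ equals the number of trajectories of $y'=-hf(y)$ which start at $\infty$ and tend to $\zeta$.*

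*Proof.* Under a small perturbation of $(f,c)$, the index $K$ of Lemma 4.1 stays the same or drops by one, because the moduli $|z_k|$ decrease strictly. The points $z_{K-1}$ and $z_K$ have the same label, since the segment between them lies in $W$. So the label of $c$ is locally constant. As $\mathcal P_d$ is connected, the list of labels does not depend on $f$, up to order.

Take $f=z^d$. It has no exceptional line, and

$$R(z)=z-z^d/x^{d-1}+O(z^{d+1}),\qquad\phi_\omega(t)=\omega x((d-1)t)^{-1/(d-1)}.$$

The attracting directions at $0$ are those of the points $\omega x$. By Lemma 4.2(3), the orbit of a point of $\mathcal C$ with label $\omega$ converges in the direction $\omega x$. The basin of each of the $d-1$ directions contains a critical point [11, §10], and hence a point of $\mathcal C$. Thus every label occurs, and so each occurs once.

The last assertion follows from Lemma 4.2, because the trajectories which start at $\infty$ are the curves $\phi_\omega((0,\infty))$. ∎

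## 5. UNIVERSAL SETS OF PIVOTS

Put $u_k=e^{-i(d-1)\varphi_k}$, and let $m_k$ be the slope of the line $\mathbb Ru_k$. By assumption the $m_k$ are algebraically independent. Put $h_k=x_k/f(x_k)$. By (2.1),

$$|\arg(h_k/u_k)|\le2d/r_k\qquad\text{for all }f\in\mathcal P_d.\tag{5.1}$$

The upper bound uses a counting argument from the theory of plane frameworks with prescribed edge directions; see Whiteley [19].

*Proof of Theorem 1.3(1).* We may take $N=2d-2$. Suppose that the angle condition fails for some $f\in\mathcal P_d$ at every $x_k$. By Lemma 3.2 and (5.1), there are points $P_1,\dots,P_d$ and pairs $(i_k,j_k)$ such that

$$P_{i_k}\ne P_{j_k},\qquad\operatorname{Im}(P_{i_k}-P_{j_k})=m_k'\operatorname{Re}(P_{i_k}-P_{j_k}).\tag{5.2}$$

Here $|m_k'-m_k|$ is bounded by a quantity which is independent of $f$ and tends to $0$ as $r_0\to\infty$.

The pairs are the edges of a multigraph with $d$ vertices and $2d-2$ edges. Choose a minimal set $V$ of at least two vertices which spans at least $2|V|-2$ edges, and keep exactly $2|V|-2$ of these edges. Every nonempty $V'\subset V$ spans at most $2|V'|-2$ of them. By the theorem of Nash-Williams [12], this condition implies that the edges split into two forests. Counting edges shows that these forests $E_1,E_2$ are spanning trees of $V$.

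Translate one of the points indexed by $V$ to $0$. The equations (5.2) for the retained edges then form a square homogeneous linear system in the real and imaginary parts of the other points. Its determinant is a polynomial in the $m_k'$ with integer coefficients. By Laplace expansion, the coefficient of $\prod_{k\in E_1}m_k'$ is, up to sign, the product of the reduced incidence determinants of $E_1$ and $E_2$. This product is $\pm1$.

The determinant is therefore nonzero at $(m_k)$, and also near this point. Only finitely many multigraphs can occur, so one choice of $r_0$ makes all these determinants nonzero. Then all points indexed by $V$ coincide, contrary to (5.2). Thus Theorem 1.1 applies to one of the $x_k$. ∎

For the lower bound we construct a cube of polynomials in which the $k$th pair of opposite faces is separated by polynomials for which $x_k$ is not robust. The next lemma provides the invariant that distinguishes the faces.

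LEMMA 5.1. *Let $\theta(|x|)\le1/d$. Suppose that $f$ has simple zeros in the open unit disc and that $x$ is robust for $f$. For $g$ near $f$, let $\zeta(g)$ be the continuation of a zero of $f$. Let $n(g)$ be the number of points of $\mathcal C$ in its attracting basin under $R_{g,x}$, with $n(g)=0$ if $\zeta(g)$ is not attracting. Then $n$ is constant near $f$.*

*Proof.* Take a small ball $U$ about $f$ on which $x$ is convergent. For $g\in U$, every attracting cycle of $R_{g,x}$ is a zero of $g$. By Lemma 4.3, the points of $\mathcal C$ are holomorphic functions $c(g)$ on $U$. So the Stability Lemma applies.

The total number of attracting zeros is constant on $U$, and being attracting is an open condition. Hence each zero is attracting either everywhere or nowhere on $U$.

If $c(g)$ lies in the attracting basin of $\zeta(g)$ for one $g\in U$, then it does so on an open set. By normality and the identity theorem, $R_{g,x}^k(c(g))\to\zeta(g)$ throughout $U$. ∎

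*Proof of Theorem 1.3(2).* After adding pivots, we may assume $N=2d-3$. Renumber them so that $m_k=\tan\psi_k$, with $-\pi/2<\psi_1<\dots<\psi_N<\pi/2$.

(1) *A family of polygons.* Put $P_0=0$ and $P_1=1+i\tan\psi_1$. For $1\le j\le d-2$, let $P_{j+1}$ be the intersection of the rays

$$\mathbb R_+e^{i\psi_{j+1}}\qquad\text{and}\qquad P_j+\mathbb R_+e^{i\psi_{d-1+j}}.$$

They meet because $\psi_j<\psi_{j+1}<\psi_{d-1+j}<\psi_j+\pi$. The successive sides of the polygon $P_0P_1\dots P_{d-1}$ have arguments

$$\psi_1,\ \psi_d,\ \dots,\ \psi_{2d-3},\ \psi_{d-1}+\pi,$$

so the polygon is strictly convex. Call its sides and diagonals *chords*. Among the sides and the diagonals through $P_0$ there is exactly one chord $e_k$ parallel to each $u_k$.

No other chord is parallel to any $u_k$. Indeed, let $1\le i\le j-2$. The slope of $P_iP_j$ is a rational function over $\mathbb Q$ of $m_1,\dots,m_N$. It depends on $m_j$, because varying $m_j$ leaves $P_i$ fixed and moves $P_j$ along a line which does not contain $P_i$. If its value were $m_k$, algebraic independence would make it identically equal to $m_k$, and so $k=j$. Then $P_0,P_i,P_j$ would be collinear, which is false.

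For $\tau\in Q=[-\varepsilon,\varepsilon]^N$, let $\Pi_\tau$ be the polygon obtained from the angles $\psi_k+\tau_k$. Take $\varepsilon$ so small that every $\Pi_\tau$ is strictly convex and that no chord other than $e_k$ is ever parallel to $u_k$. The chord $e_k$ is parallel to $u_k$ exactly when $\tau_k=0$.

(2) *A family of polynomials.* We reverse the construction in [8, §3.1]. Attach to each side of $\Pi_\tau$ a perpendicular half-strip pointing outwards, and identify the two unbounded edges of this half-strip by translation. Each side now carries a half-cylinder. All vertices are identified to one point, where the total angle is $(d-2)\pi+d\pi=2\pi(d-1)$.

Add a point at the end of each cylinder. On the resulting compact Riemann surface, the form $dt$ of the plane has $d$ simple poles and a single zero, of order $d-2$. The surface is therefore a sphere. Choose a coordinate $z$ in which the vertex is at $\infty$ and two specified ends are at $0$ and $1$. Then

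$$dt=\frac{dz}{a\prod_e(z-\zeta_e)},$$

with one pole $\zeta_e$ for each side $e$.

The surfaces for nearby values of $\tau$ are related by piecewise affine quasiconformal maps with dilatation close to $1$. So the $\zeta_e$ depend continuously on $\tau$. The same holds for $a$, since the residues are determined by the sides. As $Q$ is simply connected and compact, a rescaling of $z$ which is continuous in $\tau$ gives

$$M\,dt=\frac{dz}{f_\tau(z)}.$$

Here $M$ is a large positive constant, and $f_\tau$ is a continuous family of monic polynomials with simple zeros in the open unit disc. We still denote these zeros by $\zeta_e$.

(3) *Counting trajectories.* The trajectories of $y'=pf_\tau(y)$ are the straight lines of direction $p$ on the surface. A line which enters a half-cylinder through its boundary runs to its end. Hence the exceptional lines of $f_\tau$ are exactly the directions of the chords.

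Let $p$ be parallel to no chord, and let $\nu_e(\tau,p)$ be the number of trajectories from $\infty$ to $\zeta_e$. If $p$ points into $\Pi_\tau$ across $e$, then $\nu_e=0$. If it points outwards, then

$$\nu_e(\tau,p)=1+\#\{\text{vertices whose ray of direction }p\text{ enters }\Pi_\tau\text{ and leaves it through }e\}.$$

The term $1$ counts the trajectory which goes from the vertex directly into the cylinder.

Each $\nu_e(\tau,-u_k)$ is constant on each of the two halves $\tau_k>0$ and $\tau_k<0$ of $Q$. For a suitable side $e=e(k)$ the two constants differ. If $e_k$ is a side, take $e=e_k$: one constant is zero and the other is positive.

If $e_k$ is a diagonal, write it as $P_iP_j$, where $P_j-P_i$ is a positive multiple of $-u_k$ at $\tau=0$. The ray from $P_i$ leaves through one or the other of the two sides at $P_j$, according to the sign of $\tau_k$. All other contributions are unchanged. We take for $e$ either of these two sides.

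(4) *Conclusion.* On the faces $\tau_k=\pm\varepsilon$, the angles between $\mathbb Ru_k$ and the exceptional lines of $f_\tau$ are bounded below by a positive constant. If $r_0$ is large, (5.1) shows that Theorem 1.1 applies to $(f_\tau,x_k)$ on these faces, and that $\nu_e(\tau,-h_k)=\nu_e(\tau,-u_k)$ there.

Let $G_k$ be the set of $\tau\in Q$ such that $x_k$ is robust for $f_\tau$. It is open in $Q$ and contains both faces. By Lemma 5.1, the number $n(f_\tau)$ attached to the pivot $x_k$ and the zero $\zeta_{e(k)}$ is locally constant on $G_k$. By Lemma 4.3 and step (3), it takes different constant values on the two faces.

Thus $G_k$ is the disjoint union of two open sets $G_k^+$ and $G_k^-$, which contain the faces $\tau_k=\varepsilon$ and $\tau_k=-\varepsilon$ respectively. In particular $G_k\ne Q$. Define

$$\chi_k(\tau)=\pm\operatorname{dist}(\tau,Q\setminus G_k)\quad\text{on }G_k^\pm,\qquad\chi_k(\tau)=0\quad\text{on }Q\setminus G_k.$$

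The function $\chi_k$ is continuous and has opposite signs on the $k$th pair of faces. By the Poincaré–Miranda theorem, $\chi_1,\dots,\chi_N$ have a common zero $\tau$. No pivot $x_k$ is robust for $f_\tau$. ∎

## 6. EXAMPLES

The following examples show the limits of the results.

EXAMPLE 6.1. *Exceptional pivots and speed.* Let $\zeta$ be a simple zero of $f$, and let $\ell(x)=f(x)/(f'(\zeta)(x-\zeta))$. This is a polynomial of degree $d-1$ in $x$, and

$$R_{f,x}'(\zeta)=1-1/\ell(x).$$

Take a small Diophantine number $\rho$ and solve $\ell(x)=1/(1-e^{2\pi i\rho})$. Then $\zeta$ is the centre of a Siegel disc, so $x$ is not convergent. These pivots tend to $\infty$ as $\rho\to0$. Hence the angle condition in Theorem 1.1 cannot be dropped.

The same formula gives $|1-R_{f,x}'(\zeta)|\le2d(2/r)^{d-1}$ for the pivots of Theorem 1.1. The rate of convergence is thus very close to $1$. Our theorems concern the set of successful starting points, and they do not give an efficient solver.

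EXAMPLE 6.2. *A quadratic system.* On $\mathbb C^3$ take

$$f(z)=\bigl(z_1,\ (1+z_1)z_2,\ (1-z_1)z_3\bigr).$$

Its only zero is $0$, and this zero is simple. The divided difference used in [20] is here $[z,x]f=Df((z+x)/2)$. Wherever it is defined, $R_{f,x}$ takes its values in the plane $z_1=0$. For $x_1\ne\pm2$ it acts on this plane by

$$R_{f,x}(0,z_2,z_3)=\Bigl(0,\ \frac{x_1}{x_1+2}\,z_2,\ \frac{x_1}{x_1-2}\,z_3\Bigr).$$

Both factors have modulus less than $1$ only when $|\operatorname{Re}x_1|<1$. For all other pivots, almost every starting point fails. The proportion of convergent pivots on the sphere $\|x\|=r$ therefore tends to $0$ as $r\to\infty$, and Theorem 1.2(1) does not extend to systems.

## REFERENCES

1. X. Buff and Tan Lei, Dynamical convergence and polynomial vector fields, *J. Differential Geom.* **77** (2007), 1–41.
2. A. Chéritat and C. Rousseau, Dynamics of generic 1-parameter perturbations of a vector field with a singular point of codimension $k$, arXiv:1701.03276.
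3. A. Douady, F. Estrada, and P. Sentenac, Champs de vecteurs polynomiaux sur $\mathbb C$, manuscript, 2005.
4. M. Flexor and P. Sentenac, Algorithmes de Newton généralisés, *C. R. Acad. Sci. Paris Sér. I* **308** (1989), 445–448.
5. T. Grabbel, N. Srkalovic, and D. Schleicher, The Ehrlich–Aberth root finder is not generally convergent, arXiv:2611.02143.
6. F. von Haeseler and H. Kriete, Surgery for relaxed Newton's method, *Complex Variables Theory Appl.* **22** (1993), 129–143.
7. J. Hubbard, D. Schleicher, and S. Sutherland, How to find all roots of complex polynomials by Newton's method, *Invent. Math.* **146** (2001), 1–33.
8. M. Klimeš and C. Rousseau, Generic 2-parameter perturbations of parabolic singular points of vector fields in $\mathbb C$, arXiv:1710.00883.
9. C. McMullen, Families of rational maps and iterative root-finding algorithms, *Ann. of Math.* **125** (1987), 467–493.
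10. C. McMullen, "Complex Dynamics and Renormalization," Princeton Univ. Press, Princeton, 1994.
11. J. Milnor, "Dynamics in One Complex Variable," 3rd ed., Princeton Univ. Press, Princeton, 2006.
12. C. St. J. A. Nash-Williams, Decomposition of finite graphs into forests, *J. London Math. Soc.* **39** (1964), 12.
13. S. Pal, Relaxed Newton's method as a family of root-finding methods: dynamics and convergence, arXiv:2603.11591.
14. Q. I. Rahman and G. Schmeisser, "Analytic Theory of Polynomials," Oxford Univ. Press, Oxford, 2002.
15. B. Reinke, D. Schleicher, and M. Stoll, The Weierstrass root finder is not generally convergent, arXiv:2004.04777.
16. D. Saupe, Discrete versus continuous Newton's method: a case study, *Acta Appl. Math.* **13** (1988), 59–80.
17. M. Shub and S. Smale, On the existence of generally convergent algorithms, *J. Complexity* **2** (1986), 2–11.
18. H. Sumi, Negativity of Lyapunov exponents and convergence of generic random polynomial dynamical systems and random relaxed Newton's methods, *Comm. Math. Phys.* **384** (2021), 1513–1583.
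19. W. Whiteley, The union of matroids and the rigidity of frameworks, *SIAM J. Discrete Math.* **1** (1988), 237–255.
20. J.-C. Yakoubsohn, Contraction, robustness, and numerical path-following using secant maps, *J. Complexity* **16** (2000), 286–310.
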